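# Factor Two for Agnostic Density Estimation over Infinite Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given samples from an arbitrary distribution, we want a density whose total variation error competes with the smallest error, $\mathrm{opt}$, in a class $\mathcal Q$. When the Yatracos sets of $\mathcal Q$ have VC dimension $d$, the classical minimum distance estimate has error $3\,\mathrm{opt}+\varepsilon$. Bousquet, Kane and Moran lowered the factor to 2 for finite classes, and asked whether finite VC dimension is enough. We prove that it is. With $O((d\log(1/\varepsilon)+\log(1/\delta))/\varepsilon^2)$ samples, our estimator has error at most $2\,\mathrm{opt}-\mathrm{opt}^2+\varepsilon$ with probability $1-\delta$. The function $2\,\mathrm{opt}-\mathrm{opt}^2$ cannot be improved at any value of $\mathrm{opt}$, and the sample size is optimal up to the factor $\log(1/\varepsilon)$. The result needs only finite pseudo-dimension and extends to mixtures. For mixtures of $k$ Gaussians in $\mathbb R^D$ it uses $\tilde O(kD^2/\varepsilon^2)$ samples.

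## 1 Introduction

A statistical model rarely contains the distribution that generated the data. In *agnostic* density estimation, we therefore fix a class $\mathcal Q$ of densities and receive samples from an arbitrary distribution $P$. The goal is total variation error at most $c\cdot\mathrm{opt}+\varepsilon$, where $\mathrm{opt}$ is the distance from $P$ to $\mathcal Q$. More data reduces $\varepsilon$, so the factor $c$ determines the lasting cost of misspecification.

The standard solution is the minimum distance estimate (Yatracos, 1985; Devroye and Lugosi, 2001). It compares candidates with the data on the *Yatracos sets* $\{x:q(x)>q'(x)\}$, for $q,q'\in\mathcal Q$. If these sets have VC dimension $d$, it achieves $c=3$ with $O(d/\varepsilon^2)$ samples. This covers exponential families, histograms and many other models.

Bousquet, Kane and Moran (2019) showed that every *finite* class admits $c=2$ if the estimate may lie outside the class. They left open whether this holds for infinite classes whose Yatracos sets have finite VC dimension. More broadly, they asked whether every class that is learnable with some factor is learnable with factor 2.

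Two obstacles block a reduction to the finite case. First, the class may have no finite cover, even after a preliminary estimate has restricted it to a small ball. For example, the densities $0.9\,N(0,1)+0.1\,N(\theta,\sigma^2)$ are all within $0.1$ of one another, yet infinitely many of them are pairwise $0.09$ apart. Second, the reduction can afford no multiplicative loss. If it produces a finite list whose best member has error $c'\cdot\mathrm{opt}$, the final factor is $2c'$.

**Contributions.** We answer both questions. Our main result (Theorem 3.4) is that finite VC dimension suffices, and gives the stronger guarantee
$$\mathrm{TV}(\hat q,P)\le 2\,\mathrm{opt}-\mathrm{opt}^2+\varepsilon. \tag{1}$$
Unlike a factor-2 bound, (1) remains informative when $\mathrm{opt}>1/2$. The proof has two parts.

First, we prove (1) for finite lists (Theorem 2.3). We also show that (1) is optimal at every value of $\mathrm{opt}$, already for uniform distributions on arcs of a circle (Theorem 2.4).

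Second, we give a reduction to finite lists with no multiplicative loss (Theorem 3.3). From $\tilde O(d/\varepsilon)$ samples, it finds $(1/\varepsilon)^{O(d)}$ members of $\mathcal Q$, one of which has error at most $\mathrm{opt}+\varepsilon$. It works by learning an integrable *envelope* for the part of a density that agrees with $P$. The reduction also applies to mixtures, without any bound on the dimension of the mixture class.

The broader question has a negative answer. For every $a\ge2$, there is a class whose optimal factor is exactly $a$ (Proposition 3.6). All our results concern sample complexity, and we make no claim about running time.

**Related Work.** For a class of $n$ densities, Bousquet et al. (2021) achieve factor 2 with $\tilde O(\log(n/\delta)/\varepsilon^2)$ samples. Recent work on finite classes pursues optimal sample size together with fast algorithms (Aamand et al., 2025, 2026; Kale et al., 2026; Zou, 2026). These bounds grow with $n$. Among infinite classes, Hao et al. (2022) achieve factor 2 for piecewise polynomials on the line. We know of no earlier factor below 3 for general VC classes, and of no earlier bound of the form (1). Chan et al. (2014) showed that no factor below 2 is possible in general. Our lower bound refines their idea of hiding a perturbation in many small cells.

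The estimator of Section 2 combines exponential weights (Freund and Schapire, 1997) with forecasts chosen to neutralize a weighted family of tests, as in defensive forecasting (Vovk et al., 2005). Our contribution there is the choice of tests, which produces the term $-\mathrm{opt}^2$.

Enumerating subsamples to generate candidate densities comes from the compression schemes of Ashtiani et al. (2020). They learn Gaussian mixtures with $\tilde O(kD^2/\varepsilon^2)$ samples and a larger constant factor. Ben-David et al. (2023a) relate compression to list learning. Robust comparisons of likelihood ratios over classes of finite pseudo-dimension are the basis of $\rho$-estimation (Baraud et al., 2017). Our checking step uses the doubling rule of Clarkson (1995). It gives a finite-sample version of the domination property of log-optimal mixtures (Bell and Cover, 1980). Proposition 3.6 is a small adaptation of a construction of Ben-David et al. (2023b).

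### 1.1 Preliminaries

Let $\mu$ be a $\sigma$-finite measure on a space $\mathcal X$, and let $\mathcal Q$ be a nonempty class of probability densities $q:\mathcal X\to[0,\infty)$. All integrals are with respect to $\mu$. To avoid questions of measurability, we take $\mathcal Q$ to be countable, with a fixed enumeration. This covers every class that is separable in $L_1(\mu)$, including every class of Lebesgue densities on $\mathbb R^D$. Indeed, passing to a dense subclass preserves $\mathrm{opt}$ and cannot increase the dimensions considered here.

The target $P$ is any probability measure, and $p$ is the density of its absolutely continuous part. We write $P(f)$ and $q(f)$ for expectations. The *overlap* of a function $g\ge0$ with $P$ is
$$\mathrm{ov}(g)=\int\min(g,p).$$
Overlap is monotone, concave and 1-Lipschitz in $L_1$. For a density $q$, we have $\mathrm{TV}(q,P)=1-\mathrm{ov}(q)$. Let $\mathrm{opt}(\mathcal Q)=\inf_{q\in\mathcal Q}\mathrm{TV}(q,P)$. In this notation, (1) says that $\mathrm{ov}(\hat q)\ge\sup_{q\in\mathcal Q}\mathrm{ov}(q)^2-\varepsilon$.

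**Definition 1.1 (Learnability).** The class $\mathcal Q$ is *$c$-learnable* if for all $\varepsilon,\delta>0$ there are a sample size and an estimator $\hat q$ such that, for every $P$, we have $\mathrm{TV}(\hat q,P)\le c\cdot\mathrm{opt}(\mathcal Q)+\varepsilon$ with probability at least $1-\delta$.

**Definition 1.2 (Pseudo-dimension).** $\mathrm{Pdim}(\mathcal Q)$ is the largest $d$ for which there are points $x_1,\dots,x_d$ and reals $r_1,\dots,r_d$ such that every subset of $[d]$ equals $\{i:q(x_i)>r_i\}$ for some $q\in\mathcal Q$.

The pseudo-dimension is at most the VC dimension of the Yatracos sets (Lemma A.1). We therefore assume only that $\mathrm{Pdim}(\mathcal Q)\le d$, where $d\ge1$. We write $\mathcal Q_k$ for the class of mixtures of at most $k$ members of $\mathcal Q$. Accuracy and confidence parameters lie in $(0,1/2)$, and all implicit constants are absolute. Appendix A states the standard tools that we use.

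## 2 Sharp error bounds from finite lists

We begin with a finite list $\mathcal L$ of densities. Overlap cannot be estimated from samples, because $P$ may vary on arbitrarily fine scales. However, a single expectation can certify that an estimate $\rho$ has nearly the *square* of the overlap of a candidate $q$.

Fix $\gamma\in(0,1)$. For $\lambda\in[0,1]$, define
$$\psi_\lambda(v)=\begin{cases}(2\lambda-v)_+ & 0\le v\le1,\\[2pt] (2\lambda-1)_+\left(1-\frac{v-1}{\gamma}\right)_+ & v>1,\end{cases}\qquad \varphi_\lambda(v)=\psi_\lambda(v)+\gamma e^{-v}.$$
The function $\varphi_\lambda$ is continuous, is at most 3, and decreases strictly to zero. The *test* of $\rho$ against $(q,\lambda)$ is
$$f^\rho_{q,\lambda}(x)=\varphi_\lambda\big(\rho(x)/q(x)\big),$$
with value 0 where $q(x)=0$.

**Lemma 2.1.** *For all densities $q,\rho$ and all $\lambda\in[0,1]$, the test $f=f^\rho_{q,\lambda}$ satisfies*
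$$\mathrm{ov}(\rho)\ge 2\lambda\,\mathrm{ov}(q)-\lambda^2-2\gamma-\big(P(f)-\rho(f)\big).$$

At $\lambda=\mathrm{ov}(q)$, the first two terms on the right add up to $\mathrm{ov}(q)^2$. So we want an estimate for which $P(f)-\rho(f)$ is small for every test. Each test decreases as $\rho(x)$ grows. This lets us control any weighted average of tests without knowing $P$.

**Lemma 2.2.** *Let $\Lambda\subset[0,1]$ be finite, and let $h$ be a strictly positive probability vector on $\mathcal L\times\Lambda$. There is a density $\rho$ such that*
$$\sum_{q,\lambda}h(q,\lambda)\Big(f^\rho_{q,\lambda}(x)-\rho\big(f^\rho_{q,\lambda}\big)\Big)\le0\qquad\text{for every }x\in\mathcal X.$$

Exponential weights turn control of averages into control of each test.

> **Algorithm 1: Aggregate**
>
> **Input:** a finite list $\mathcal L$, accuracy $\varepsilon$, confidence $\delta$.
>
> 1. Set $\gamma=\varepsilon/6$. Let $\Lambda$ consist of the multiples of $1/\lceil\gamma^{-1/2}\rceil$ in $[0,1]$.
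> 2. Set $N=|\mathcal L||\Lambda|$, $T=\lceil288\,\varepsilon^{-2}\ln(N/\delta)\rceil$ and $\kappa=\sqrt{2\ln N/(9T)}$.
> 3. For $t=1,\dots,T$:
>    - Let $h_t(q,\lambda)\propto\exp\big(\kappa\sum_{\tau<t}g_\tau(q,\lambda)\big)$.
>    - Let $\rho_t$ be the density that Lemma 2.2 gives for $h_t$.
>    - Draw $x_t\sim P$, and set $g_t(q,\lambda)=f^{\rho_t}_{q,\lambda}(x_t)-\rho_t\big(f^{\rho_t}_{q,\lambda}\big)$.
> 4. Output $\hat q=\frac1T\sum_t\rho_t$.

**Theorem 2.3.** *Algorithm 1 uses $O\big(\varepsilon^{-2}\log\frac{|\mathcal L|}{\varepsilon\delta}\big)$ samples. For every $P$, with probability at least $1-\delta$,*
$$\mathrm{TV}(\hat q,P)\le2\,\mathrm{opt}(\mathcal L)-\mathrm{opt}(\mathcal L)^2+\varepsilon.$$

Both lemmas and the theorem are proved in Appendix B.1.

No smaller function of $\mathrm{opt}$ is possible for VC classes. Let $\mathcal Q_{\rm arc}$ consist of the uniform densities on arcs of the circle $\mathbb R/\mathbb Z$. Its Yatracos sets are unions of at most two arcs, so they have VC dimension at most 5.

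**Theorem 2.4.** *For every $\beta\in(0,1)$, every sample size $m$, and every possibly randomized estimator $\hat q$ that outputs a probability measure,*
$$\sup_{P:\ \mathrm{opt}(\mathcal Q_{\rm arc})\le\beta}\ \mathbb E\,\mathrm{TV}(\hat q,P)\ge2\beta-\beta^2.$$

The proof is in Appendix B.2.

## 3 The Envelope Framework

We now reduce an infinite class to a finite list. Only the part $\min(q,p)$ of a density contributes to its overlap. Suppose we have a function $\nu$ of moderate integral such that truncating $q$ to $\min(q,\nu)$ loses little of this part. The truncated class has a small cover, by Haussler's packing bound, and that cover can serve as the list.

Algorithm 2 finds such an envelope in two stages. The first makes many guesses, most of which may be useless. The second uses held-out samples to merge them into one function.

The guesses rely on normalization. For any densities $q,q'$, the set $\{q'>Kq\}$ has $q$-mass at most $1/K$. Accordingly, call $q\in\mathcal Q$ *unbeaten* on a finite multiset $U$ if, for every $q'\in\mathcal Q$, at most a quarter of the points $x\in U$ have $q'(x)>Kq(x)$. Let $\mathrm{pick}(U)$ be the first unbeaten member of $\mathcal Q$, or the first member of $\mathcal Q$ if none is unbeaten.

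> **Algorithm 2: Envelope**
>
> **Input:** the class $\mathcal Q$, accuracy $\eta$, confidence $\delta$.
>
> Set $K=8/\eta$, $R=\lceil\log_2(1/\eta)\rceil$, $\theta=\eta/(8R)$ and $r=\lceil C(d+\ln(R/\delta))\rceil$, for a sufficiently large absolute constant $C$.
>
> *Guessing stage*
>
> 1. Draw independent batches $B_1,\dots,B_R$, each of $\lceil2r/\eta\rceil$ samples.
> 2. Let $\mathcal G=\{\mathrm{pick}(U):\ j\in[R],\ U\subseteq B_j,\ |U|=r\}$.
>
> *Checking stage*
>
> 3. Give every $q\in\mathcal G$ weight 1. Set $H=\lceil\theta^{-1}\ln(2|\mathcal G|^2/\delta)\rceil$.
> 4. For $t=1,\dots,H$:
>    - Let $\bar q_t$ be the mixture of $\mathcal G$ with the current normalized weights.
>    - Draw a fresh $x_t\sim P$. Double the weight of every $q$ with $\theta q(x_t)>\bar q_t(x_t)$.
> 5. Let $\bar q=\frac1H\sum_t\bar q_t$. Output $\nu=(2K/\theta)\,\bar q$.

The first lemma says that a few of the guesses together dominate the useful part of any fixed density. Each correct guess halves the mass that is still uncovered.

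**Lemma 3.1.** *Fix $P$ and $q^*\in\mathcal Q$. With probability at least $1-\delta/2$, there are $q_1,\dots,q_R\in\mathcal G$ with*
$$\int_{\{q^*>K\max_jq_j\}}\min(q^*,p)\le\eta.$$

We never identify the correct guesses. Instead, the checking stage finds a mixture that dominates each guess on most of $P$, up to a factor that does not depend on $|\mathcal G|$.

**Lemma 3.2.** *Conditionally on $\mathcal G$, with probability at least $1-\delta/2$, every $q\in\mathcal G$ satisfies $P(q>2\bar q/\theta)\le8\theta$.*

If $q^*(x)>\nu(x)$, then either $q^*(x)>K\max_jq_j(x)$ or some $q_j(x)$ exceeds $2\bar q(x)/\theta$. Since $8\theta R=\eta$, the two lemmas show that for each fixed $q^*$, with probability at least $1-\delta$,
$$\int_{\{q^*>\nu\}}\min(q^*,p)\le2\eta,\qquad\text{while}\qquad\int\nu=\frac{128R}{\eta^2}. \tag{2}$$
Covering the truncated class now gives the reduction.

**Theorem 3.3.** *Let $\mathrm{Pdim}(\mathcal Q)\le d$ and $k\ge1$. There is an algorithm that uses*
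$$O\!\left(\frac k\alpha\Big(d+\log\frac{k}{\alpha\delta}\Big)\log^2\frac k\alpha\right)$$
*samples and outputs a list $\mathcal L\subseteq\mathcal Q_k$ with $\log|\mathcal L|=O(kd\log(k/\alpha))$. For every $P$, with probability at least $1-\delta$,*
$$\mathrm{opt}(\mathcal L)\le\mathrm{opt}(\mathcal Q_k)+\alpha.$$

Running Algorithm 1 on this list yields the main theorem.

**Theorem 3.4.** *Let $\mathrm{Pdim}(\mathcal Q)\le d$. This holds in particular if the Yatracos sets of $\mathcal Q$ have VC dimension at most $d$. There is an estimator that uses*
$$O\!\left(\frac{d\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon^2}\right)$$
*samples and, for every $P$, outputs with probability at least $1-\delta$ a density $\hat q$ satisfying*
$$\mathrm{TV}(\hat q,P)\le2\,\mathrm{opt}(\mathcal Q)-\mathrm{opt}(\mathcal Q)^2+\varepsilon.$$
*In particular, $\mathcal Q$ is 2-learnable. The same guarantee holds with $\mathcal Q_k$ in place of $\mathcal Q$, at sample size*
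$$O\!\left(\frac{kd\log(k/\varepsilon)+\log(1/\delta)}{\varepsilon^2}+\frac k\varepsilon\Big(d+\log\frac k{\varepsilon\delta}\Big)\log^2\frac k\varepsilon\right).$$

The proofs are in Appendices B.3–B.6.

### 3.1 Applications and limits

**Gaussian mixtures:** The logarithm of a Gaussian density on $\mathbb R^D$ is a quadratic polynomial. Gaussian densities therefore have pseudo-dimension at most $\binom{D+2}2$ (Fact A.4).

**Corollary 3.5.** *For mixtures of $k$ nonsingular Gaussians in $\mathbb R^D$, guarantee (1) is achievable at any fixed confidence with $\tilde O(kD^2/\varepsilon^2)$ samples. No bounds on the means, covariances or weights are needed.*

This sample size is optimal up to logarithmic factors even when $\mathrm{opt}=0$ (Ashtiani et al., 2020).

**Sample size:** For $d\ge2$, the class of all distributions on $d$ points has pseudo-dimension and Yatracos VC dimension at most $d$. For small $\varepsilon$ and $\delta$, learning it takes $\Omega((d+\log(1/\delta))/\varepsilon^2)$ samples even when $\mathrm{opt}=0$ (see Canonne, 2020). Thus the first bound of Theorem 3.4 is within a factor $O(\log(1/\varepsilon))$ of optimal.

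**Classes with no dimension bound:** The hypothesis of Theorem 3.4 cannot be replaced by learnability alone.

**Proposition 3.6.** *For every real $a\ge2$, there is a countable class on a countable domain that is $a$-learnable but not $c$-learnable for any $c<a$.*

The proof is in Appendix B.7.

## 4 Conclusion

The VC condition under which minimum distance estimation achieves factor 3 also permits factor 2. More precisely, the best error guarantee for such classes is $2\,\mathrm{opt}-\mathrm{opt}^2$. The main tool is a learned envelope, which reduces a class of finite pseudo-dimension, or its mixtures, to a finite list at an arbitrarily small additive cost. We have not determined whether the factor $\log(1/\varepsilon)$ in the sample size is necessary, or which natural classes admit an efficient implementation.

## A Additional Preliminaries

**Lemma A.1.** *(i) $\mathrm{Pdim}(\mathcal Q)$ is at most the VC dimension of the Yatracos sets. (ii) For every fixed real function $g$, the families $\{\{q>g\}:q\in\mathcal Q\}$ and $\{\{q<g\}:q\in\mathcal Q\}$ each have VC dimension at most $\mathrm{Pdim}(\mathcal Q)$.*

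*Proof.* (i) Take points and thresholds as in Definition 1.2, and let $q_I$ realize the subset $I$. For $i\in I$, we have $q_I(x_i)>r_i\ge q_{I^c}(x_i)$. For $i\notin I$, we have $q_I(x_i)\le r_i<q_{I^c}(x_i)$. So the Yatracos set $\{q_I>q_{I^c}\}$ selects exactly $I$.

(ii) For the first family, use the thresholds $r_i=g(x_i)$. Suppose the second family shatters a finite set of points $x_i$, and fix one witness for each subset. Let $r_i$ be the largest value below $g(x_i)$ that a witness takes at $x_i$. Each witness $q$ then has $q(x_i)>r_i$ exactly when $q(x_i)\ge g(x_i)$. Hence all subsets are realized as in Definition 1.2. ∎

**Fact A.2** (Vapnik and Chervonenkis, 1971). There is an absolute constant $C_0$ with the following property. For a countable family of sets of VC dimension at most $d$, take at least $C_0(d+\ln(1/\delta))$ i.i.d. samples. With probability at least $1-\delta$, every set in the family has empirical frequency within $1/8$ of its probability.

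**Fact A.3** (Haussler, 1995). Let $\mathcal F$ be a class of $[0,1]$-valued functions of pseudo-dimension at most $d$. For every probability measure $\pi$ and every $\xi\in(0,1]$, a subset of $\mathcal F$ whose pairwise $L_1(\pi)$ distances exceed $\xi$ has at most $e(d+1)(2e/\xi)^d$ elements.

**Fact A.4** (Anthony and Bartlett, 1999, Chapter 11). A subset of a $d$-dimensional vector space of real functions has pseudo-dimension at most $d$. Composition with a fixed nondecreasing function does not increase pseudo-dimension.

## B Proofs

### B.1 Proof of Theorem 2.3

*Proof of Lemma 2.1.* Let $s=\min(q,p)$. On $\{q>0\}$, put $v=\rho/q$, $u=\min(1,v)$ and $\psi=\psi_\lambda(v)$. We claim that pointwise on this set,
$$s\,(2\lambda-u)\le\psi\,(p-\rho)+(\lambda^2+\gamma)\,q. \tag{3}$$

If $v\le1$, then $s(2\lambda-u)\le\psi p$. Also $\psi\rho=v(2\lambda-v)_+\,q\le\lambda^2q$. Together these give (3).

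If $v>1$, let $a=(2\lambda-1)_+$. Then $0\le\psi\le a\le\lambda^2$ and $(v-1)\psi\le\gamma$. Since $s\le p$ and $s\le q$,
$$s(2\lambda-1)\le\psi p+(a-\psi)q=\psi(p-\rho)+\big(a+(v-1)\psi\big)q,$$
which again gives (3).

We have $su\le p$ and $su\le qv=\rho$, so $\int_{\{q>0\}}su\le\mathrm{ov}(\rho)$. Moreover, $\psi\le f\le\psi+\gamma$ on $\{q>0\}$, and $f=0$ elsewhere. Therefore
$$\int_{\{q>0\}}\psi p\le P(f),\qquad\int_{\{q>0\}}\psi\rho\ge\rho(f)-\gamma.$$
Integrating (3) gives $2\lambda\,\mathrm{ov}(q)-\mathrm{ov}(\rho)\le P(f)-\rho(f)+\lambda^2+2\gamma$. ∎

*Proof of Lemma 2.2.* Let $\sigma=\sum_{q\in\mathcal L}q$. For $z\ge0$, define
$$F(x,z)=\sum_{(q,\lambda):\,q(x)>0}h(q,\lambda)\,\varphi_\lambda\big(z/q(x)\big).$$
If $\sigma(x)=0$, then $F(x,\cdot)=0$. Otherwise $F(x,\cdot)$ is continuous, is at most 3, and decreases strictly to zero.

For $c\in(0,3]$, let $\rho_c(x)$ be the solution $z$ of $F(x,z)=c$ when $F(x,0)>c$. Let $\rho_c(x)=0$ otherwise. This function is measurable, since $\{\rho_c>z\}=\{F(\cdot,z)>c\}$ for $z\ge0$. At each $x$, it is continuous and nonincreasing in $c$. We have $\rho_3=0$, and $\rho_c\uparrow\infty$ on $\{\sigma>0\}$ as $c\downarrow0$.

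Let $V=\max(2,\ln(1/c))$. For $v\ge V$, we have $\varphi_\lambda(v)=\gamma e^{-v}\le c$. Hence $\rho_c\le V\sigma$, which is integrable. By dominated convergence, $\int\rho_c$ is continuous on $(0,3]$. By monotone convergence, it tends to infinity as $c\downarrow0$. So some $c$ makes $\rho=\rho_c$ a density.

By construction, $F(x,\rho(x))\le c$ everywhere, with equality wherever $\rho(x)>0$. The expression in the lemma equals
$$F(x,\rho(x))-\int F(y,\rho(y))\,\rho(y)\,d\mu(y)=F(x,\rho(x))-c\le0.\qquad∎$$

*Proof of Theorem 2.3.* Each $g_t$ takes values in $[-3,3]$, and its mean under $h_t$ is nonpositive by Lemma 2.2. Hoeffding's lemma gives
$$\sum_{q,\lambda}h_t(q,\lambda)\,e^{\kappa g_t(q,\lambda)}\le e^{9\kappa^2/2}.$$
The total unnormalized weight after $T$ rounds is thus at most $Ne^{9\kappa^2T/2}$. It follows that every pair $(q,\lambda)$ satisfies
$$\sum_tg_t(q,\lambda)\le\frac{\ln N}\kappa+\frac{9\kappa T}2=\sqrt{18T\ln N}. \tag{4}$$

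Fix $q\in\mathcal L$ of largest overlap, and fix $\lambda\in\Lambda$ with $(\lambda-\mathrm{ov}(q))^2\le\gamma$. Then $2\lambda\,\mathrm{ov}(q)-\lambda^2\ge\mathrm{ov}(q)^2-\gamma$.

The test $f_t=f^{\rho_t}_{q,\lambda}$ is determined before $x_t$ is drawn, and takes values in $[0,3]$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$,
$$\sum_t\big(P(f_t)-f_t(x_t)\big)\le3\sqrt{T\ln(1/\delta)/2}.$$
Adding (4) and substituting the value of $T$ gives
$$\frac1T\sum_t\big(P(f_t)-\rho_t(f_t)\big)\le\frac\varepsilon4+\frac\varepsilon8.$$
By concavity of overlap and Lemma 2.1,
$$\mathrm{ov}(\hat q)\ge\frac1T\sum_t\mathrm{ov}(\rho_t)\ge\mathrm{ov}(q)^2-3\gamma-\frac{3\varepsilon}8\ge\big(1-\mathrm{opt}(\mathcal L)\big)^2-\varepsilon.\qquad∎$$

### B.2 Proof of Theorem 2.4

We draw $P$ at random. Let $A$ be a uniformly rotated arc of length $1-\beta$. Divide $A$ into $n$ equal cells, and divide its complement into $n$ equal cells.

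In each cell $I$, independently choose a uniformly shifted subinterval $J_I$, wrapping around within $I$. Its length relative to $I$ is $1-\beta$ if $I\subseteq A$, and $1/n$ otherwise. Each point of $I$ lies in $J_I$ with probability equal to this relative length. Let $P$ spread mass $|I|$ uniformly over $J_I$, for every cell $I$.

Inside $A$, the density of $P$ equals $1/(1-\beta)$ on a set of length $(1-\beta)^2$. So the uniform density on $A$ has overlap $1-\beta$, and $\mathrm{opt}(\mathcal Q_{\rm arc})\le\beta$.

A draw from $P$ selects a cell $I$ with probability $|I|$, and then a uniform point of $J_I$. Construct a second sample of size $m$ from the same cell choices. On the first visit to a cell, copy the real point. On later visits, draw a fresh uniform point of the whole cell. The second sample has three properties:

1. Given $A$ and the cell choices, its points are independent and uniform in their cells. Hence it is an i.i.d. uniform sample from the circle, independent of $A$.
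2. Given $A$ and the cell choices, it is independent of the intervals $J_I$ in unvisited cells.
3. It equals the real sample unless some cell is visited twice, which has probability at most $m^2/n$.

Let $Q'$ be the output of the estimator on the second sample, using the same coins. Let $E$ be the union of the intervals $J_I$ over unvisited cells. Then $P(E)\ge1-m/n$. Using property 2 and then property 1,
$$\mathbb E\,Q'(E)\le(1-\beta)\,\mathbb E\,Q'(A)+\frac1n=(1-\beta)^2+\frac1n.$$
Since $\mathrm{TV}(Q',P)\ge P(E)-Q'(E)$, property 3 gives
$$\mathbb E\,\mathrm{TV}(\hat q,P)\ge1-(1-\beta)^2-\frac{m^2+m+1}n.$$
Some realization of $P$ attains at least this average. Letting $n\to\infty$ proves the theorem. ∎

### B.3 Proof of Lemma 3.1

Let $S$ be the measure with density $\min(q^*,p)$. Then $S\le P$, and every $q\in\mathcal Q$ satisfies
$$S(q>Kq^*)\le\int_{\{q>Kq^*\}}q^*\le\frac1K=\frac\eta8. \tag{5}$$

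For the analysis only, we choose subsamples $U_j\subseteq B_j$ in turn. Put $q_j=\mathrm{pick}(U_j)\in\mathcal G$, and define
$$A_0=\mathcal X,\qquad A_j=A_{j-1}\cap\{q^*>Kq_j\}.$$
We show that, conditionally on the earlier rounds, with probability at least $1-\delta/(2R)$,
$$S(A_j)\le\max\{\eta,\ S(A_{j-1})/2\}. \tag{6}$$

If $S(A_{j-1})\le\eta$, let $U_j$ be the first $r$ points of $B_j$. Then (6) holds.

Otherwise, let $S'$ be the restriction of $S$ to $A_{j-1}$, and let $\pi=S'/S(A_{j-1})$. Retain each $x\in B_j$ independently with probability $(dS'/dP)(x)\le1$. The number of retained points is binomial with mean at least $2r$. By a Chernoff bound, it is at least $r$ except with probability $e^{-r/4}$. Given their number, the retained points are i.i.d. from $\pi$. Let $U_j$ be the first $r$ of them, or any $r$ points of $B_j$ if too few were retained.

Since $q^*$ is fixed, Lemma A.1 bounds by $d$ the VC dimension of each of the families
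$$\{\{q>Kq^*\}:q\in\mathcal Q\}\qquad\text{and}\qquad\{\{q^*>Kq\}:q\in\mathcal Q\}.$$
Apply Fact A.2 to both. If $C$ is large enough, then with probability at least $1-\delta/(2R)$, at least $r$ points are retained and every set in these families has frequency on $U_j$ within $1/8$ of its $\pi$-probability. Assume this event.

By (5), we have $\pi(q>Kq^*)\le1/8$ for every $q$. The corresponding frequencies are at most $1/4$, so $q^*$ is unbeaten on $U_j$. An unbeaten density therefore exists, and so $q_j$ is unbeaten. In particular, the set $\{q^*>Kq_j\}$ has frequency at most $1/4$. Its $\pi$-probability is then at most $3/8$, which proves (6).

By a union bound, (6) holds in every round with probability at least $1-\delta/2$. In that case $S(A_R)\le\max(\eta,2^{-R})=\eta$. Finally, $A_R=\{q^*>K\max_jq_j\}$. ∎

### B.4 Proof of Lemma 3.2

In each round, the densities whose weights are doubled hold at most a $\theta$ fraction of the total weight. This is Markov's inequality when $\bar q_t(x_t)>0$. When $\bar q_t(x_t)=0$, every $q\in\mathcal G$ vanishes at $x_t$, and no weight is doubled.

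Let $Z_t(q)$ count the doublings of $q$ in the first $t$ rounds. Comparing its final weight with the total weight gives
$$2^{Z_H(q)}\le|\mathcal G|\,e^{\theta H}. \tag{7}$$

Let $a_t(q)=P(\theta q>\bar q_t)$, the conditional probability that $q$ is doubled in round $t$. Since $1-a/2\le e^{-a/2}$, the process
$$2^{-Z_t(q)}\exp\Big(\tfrac12\sum_{\tau\le t}a_\tau(q)\Big)$$
is a nonnegative supermartingale that starts at 1. By Markov's inequality and a union bound, with probability at least $1-\delta/2$, its final value is at most $2|\mathcal G|/\delta$ for every $q\in\mathcal G$. Combining this with (7),
$$\frac1H\sum_ta_t(q)\le2\theta+\frac2H\ln\frac{2|\mathcal G|^2}\delta\le4\theta.$$

Now suppose $\theta q(x)>2\bar q(x)$. The numbers $\bar q_t(x)$ are nonnegative with average $\bar q(x)$, so more than half of them are below $\theta q(x)$. Hence
$$P(\theta q>2\bar q)\le\frac2H\sum_ta_t(q)\le8\theta.\qquad∎$$

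### B.5 Proof of Theorem 3.3

*Sample size.* Run Algorithm 2 with accuracy $\eta=\alpha/(8k)$ and confidence $\delta/k$. Then $R=O(\log(k/\alpha))$ and $r=O(d+\log(k/(\alpha\delta)))$. The number of guesses satisfies
$$|\mathcal G|\le R\binom{\lceil2r/\eta\rceil}{r}\le R\,(3e/\eta)^r.$$
The guessing stage uses $O(Rr/\eta)$ samples. The checking stage uses $O(Rr\log(1/\eta)/\eta)$ samples. Their sum is within the stated bound.

*The list.* Let $M=\int\nu=128R/\eta^2$, and write $q^\nu=\min(q,\nu)$. On $\{\nu>0\}$, the functions $q^\nu/\nu$ take values in $[0,1]$. For $z\in[0,1)$, we have $q^\nu(x)/\nu(x)>z$ exactly when $q(x)>z\nu(x)$. So these functions have pseudo-dimension at most $d$. Their distances in $L_1$ of the probability density $\nu/M$ equal $\|q^\nu-\tilde q^{\,\nu}\|_1/M$.

Greedily choose a maximal set $\mathcal N\subseteq\mathcal Q$ whose truncations are pairwise more than $\alpha/4$ apart in $L_1(\mu)$. By Fact A.3,
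$$|\mathcal N|\le e(d+1)(8eM/\alpha)^d.$$
By maximality, each $q\in\mathcal Q$ has some $\tilde q\in\mathcal N$ with $\|q^\nu-\tilde q^{\,\nu}\|_1\le\alpha/4$.

Let $J=\lceil4k/\alpha\rceil$. Let $\mathcal L$ consist of all mixtures of at most $k$ members of $\mathcal N$ whose weights are multiples of $1/J$. Then $|\mathcal L|\le((J+1)|\mathcal N|)^k$, so $\log|\mathcal L|=O(kd\log(k/\alpha))$.

*Accuracy.* Before sampling, fix a mixture $q^*=\sum_{i=1}^kw_iq_i^*$ with $\mathrm{TV}(q^*,P)\le\mathrm{opt}(\mathcal Q_k)+\alpha/4$. With probability at least $1-\delta$, inequality (2) holds for all $k$ components. Assume this event.

Let $s=\min(q^*,p)$, and put $s_i=s\,w_iq_i^*/q^*$, with $s_i=0$ where $q^*=0$. Then $\sum_is_i=s$ and $s_i\le\min(w_iq_i^*,p)$. The function $\sum_is_i\mathbf 1\{q_i^*\le\nu\}$ is therefore bounded above both by $p$ and by $g=\sum_iw_i(q_i^*)^\nu$. By (2),
$$\mathrm{ov}(g)\ge\int s-\sum_i\int_{\{q_i^*>\nu\}}s_i\ge\mathrm{ov}(q^*)-2k\eta=\mathrm{ov}(q^*)-\frac\alpha4.$$

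Let $\tilde q_i\in\mathcal N$ be the representative of $q_i^*$. Since overlap is monotone and 1-Lipschitz,
$$\mathrm{ov}\Big(\sum_iw_i\tilde q_i\Big)\ge\mathrm{ov}\Big(\sum_iw_i\tilde q_i^{\,\nu}\Big)\ge\mathrm{ov}(g)-\frac\alpha4.$$
Finally, round $w$ to a probability vector whose entries are multiples of $1/J$. This changes $w$ by at most $k/J\le\alpha/4$ in $\ell_1$. The resulting member of $\mathcal L$ has overlap at least $\mathrm{ov}(q^*)-3\alpha/4$. Its error is thus at most $\mathrm{opt}(\mathcal Q_k)+\alpha$. ∎

### B.6 Proof of Theorem 3.4

Apply Theorem 3.3 with accuracy $\alpha=\varepsilon/4$ and confidence $\delta/2$. Then run Algorithm 1 on the resulting list, using fresh samples, accuracy $\varepsilon/2$ and confidence $\delta/2$.

The function $t\mapsto2t-t^2$ is increasing and 2-Lipschitz on $[0,1]$. So, with probability at least $1-\delta$,
$$\mathrm{TV}(\hat q,P)\le2\,\mathrm{opt}(\mathcal L)-\mathrm{opt}(\mathcal L)^2+\frac\varepsilon2\le2\,\mathrm{opt}(\mathcal Q_k)-\mathrm{opt}(\mathcal Q_k)^2+\varepsilon.$$
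Adding the sample sizes of the two steps gives the bound for $\mathcal Q_k$. When $k=1$, its second term is dominated by its first, because $\log^3(1/\varepsilon)=O(1/\varepsilon)$. The statement about Yatracos sets follows from Lemma A.1. ∎

### B.7 Proof of Proposition 3.6

Let $\beta=1/a$. The domain consists of $\mathbb N$ and one additional point $z_B$ for each nonempty finite set $B\subset\mathbb N$. The class consists of the distributions
$$q_B=\beta\,\delta_{z_B}+(1-\beta)\,\mathrm{Unif}(B).$$

*Upper bound.* Let $\xi=\varepsilon/(2a)$, and draw $\lceil\xi^{-1}\ln(2/\delta)\rceil$ samples. List every $q_B$ whose point $z_B$ was observed, together with one fixed member of the class. Run Algorithm 1 on this list, using fresh samples, accuracy $\varepsilon/2$ and confidence $\delta/2$.

If $\mathrm{opt}\ge\beta-\xi$, then every output has error at most $1=a\beta\le a\cdot\mathrm{opt}+\varepsilon$.

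Otherwise, fix $B$ with $\mathrm{TV}(q_B,P)\le\min(\mathrm{opt}+\xi,\ \beta-\xi)$. Then $P(\{z_B\})\ge\xi$, so $q_B$ is listed with probability at least $1-\delta/2$. By Theorem 2.3, with probability at least $1-\delta$, the error is at most $2(\mathrm{opt}+\xi)+\varepsilon/2\le a\cdot\mathrm{opt}+\varepsilon$.

*Lower bound.* Fix an estimator that uses $m$ samples. Take $n$ disjoint blocks of $n$ integers, and form $B$ by choosing one uniform element from each block, independently. Let $P=\mathrm{Unif}(B)$, so that $\mathrm{opt}\le\beta$.

Let $E$ consist of the elements of $B$ in blocks that the sample does not visit. Then $P(E)\ge1-m/n$. Given the sample, these elements remain uniform in their blocks, so $\mathbb E\,\hat q(E)\le1/n$. Hence
$$\mathbb E\,\mathrm{TV}(\hat q,P)\ge1-\frac{m+1}n.$$
If the class were $c$-learnable with $c<a$, we could choose $\varepsilon,\delta$ with $c\beta+\varepsilon+\delta<1$. Some estimator with a fixed $m$ would then have expected error at most $c\beta+\varepsilon+\delta$ for every such $P$. This contradicts the last display for large $n$. ∎
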